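\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\om}{\omega}
\newcommand{\bom}{\bar\omega}
\newcommand{\hw}{\hat\omega}
\newcommand{\col}{\mathrm{col}}

\title{\bf Finite Horizon Optimal Control for Markov Jump Linear System with Input Delay and without Mode Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

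\begin{document}
\maketitle

\begin{abstract}
This paper studies finite horizon quadratic control of a discrete-time Markov jump linear system with input delay, known initial data and positive semi-definite weights. The known solution requires the state and the mode to be observed. We remove both requirements: the controller is any causal function of an arbitrary mode-dependent affine output. For the noise-free system we obtain the optimal cost from a Riccati equation, give necessary and sufficient conditions for the existence and for the uniqueness of an optimal control, and construct the controller. No identifiability or genericity is assumed. We then add Gaussian noise of size $\sigma$, whose output covariance is nonsingular and discloses nothing about the mode beyond what the inputs can disclose. The optimal cost rises by $O(\sigma^2)$ if and only if the noise-free optimum is attained. If the input weights of the Riccati equation are positive definite, it rises by $(4\kappa+o(1))\sigma^2\log(1/\sigma)$, where $\kappa$ is the value of an explicit finite-dimensional program for the cheapest probing input.
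\end{abstract}

\section{Introduction}

The linear quadratic (LQ) problem for a Markov jump linear system (MJLS) with observed state and mode is solved by coupled Riccati equations \cite{CFM05}. For systems with multiplicative noise, input delay was treated in \cite{ZLXF15}, and later with indefinite weights \cite{NYZZ17} and several input channels \cite{WZLF24}. Han, Li and Zhang \cite[Theorem 1]{HLZ18} solved the finite horizon problem for MJLS with input delay. They showed that there is a unique optimal control exactly when certain matrices $W$ from a Riccati recursion are positive definite, and they computed the controller and the cost. Their sequel \cite{HLZ19} covers the infinite horizon. In both papers the controller knows the current state and the current mode.

A mode that is reported late can still be handled by Riccati equations \cite{CS05,MMB08}. When the mode is never reported, the input affects what the controller learns about it. This is the dual control problem \cite{Fel60,BT76}; see \cite{GL85} for jump systems and \cite{WJH26} for recent work on a linear-Gaussian model. The optimal nonlinear law is generally regarded as intractable, and most designs restrict the controller to a linear structure \cite{DCH16,OCHP15}. The work closest to our noise-free result is that of Birdwell \cite{Bir78}. For a measured state and no delay, he observed that almost every input identifies the active input matrix one step later. This leaves aside the modes that cannot be identified. It also leaves aside the case where the best input is one of the exceptional ones, which already occurs when the sign of the input gain is unknown.

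We extend the solvability criterion, the controller and the cost of \cite{HLZ18} to an arbitrary affine output, with these cases included. Theorem~\ref{th1} concerns the noise-free system. The optimal cost is given by a Riccati equation on a filtration that does not depend on the control. The condition $W>0$ turns out to be neither necessary nor sufficient for unique solvability, and we replace it by a finite linear-algebraic test. Theorem~\ref{th2} shows that non-attainment has a cost once Gaussian noise of size $\sigma$ satisfying Assumption~\ref{as1} is present. The loss is $O(\sigma^2)$ exactly when the noise-free optimum is attained. When it is not attained and $W>0$, the loss is of order $\sigma^2\log(1/\sigma)$. We find the constant, over all nonlinear controllers, and a controller that achieves it. We are not aware of earlier versions of these two theorems, even without delay.

Several ideas are borrowed. Identification by a generic input comes from \cite{Bir78}, and the completion of squares in Proposition~\ref{pr1} is standard. Lower bounds by change of measure, with a constant defined by an experiment design problem, go back to Chernoff \cite{Che59} and Graves and Lai \cite{GL97}. Spending much more effort after a rare ambiguous observation is familiar from multistage tests \cite{Lor83} and feedback communication \cite{Kra69}.

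Section 2 states the problem and Section 3 the results. Section 4 works out two examples, and Section 5 concludes. The proofs are in the appendices.

Notations: A prime denotes transposition, $X^\dagger$ the Moore--Penrose inverse, $|\cdot|$ the Euclidean norm and $\col(\cdot)$ a stacked vector. For a sequence $y$ we put $y_{[k]}=\col(y(0),\dots,y(k))$. Expectation and probability are $\E$ and $\Pb$, and logarithms are natural.

\section{Problem Statement}

Consider the system
\begin{align}
x(k+1)&=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d)+\sigma D_{\theta(k)}w(k),\label{sys}\\
y(k)&=C_{\theta(k)}x(k)+\gamma_{\theta(k)}+\sigma\bar D_{\theta(k)}w(k),\label{out}
\end{align}
with state $x(k)\in\R^n$, input $u(k)\in\R^m$, output $y(k)\in\R^q$, delay $d\ge1$ and noise level $\sigma\ge0$. The mode $\theta(k)$ is a Markov chain on $\{1,\dots,L\}$ with initial law $(\pi_j)$ and transition probabilities $\lambda_{ij}$. The field generated by $\theta(0),\dots,\theta(k)$ is $\cG_k$, and $\cG_{-1}$ is trivial. The $w(k)$ are independent standard Gaussian vectors, independent of the chain. As in \cite{HLZ18}, the initial data $x(0),u(-d),\dots,u(-1)$ are known, and the cost is
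\begin{equation}
J_N=\E\Big[\sum_{k=0}^Nx(k)'Q_{\theta(k)}x(k)+\sum_{k=0}^{M}u(k)'R_{\theta(k+d)}u(k)+x(N+1)'P_{\theta(N+1)}x(N+1)\Big],\label{cost}
\end{equation}
where $M=N-d\ge0$ and $Q_i,R_i,P_i\ge0$. All coefficients may also depend on time.

A control is \emph{admissible} if $u(k)=\mu_k(y_{[k]})$ for Borel maps $\mu_0,\dots,\mu_M$, which form the controller. Controls that agree almost surely are identified.

\medskip
\textbf{Problem 1}: Find the infimum $V_\sigma$ of (\ref{cost}) over admissible controls, and the controls that attain it.

\begin{remark}
The problem of \cite{HLZ18} is the case $\sigma=0$, $y(k)=\col(x(k),\theta(k))$. Other choices of $C_i$ and $\gamma_i$ give a measured state with a hidden mode, a mode known up to a cluster, or a partial measurement of the state.
\end{remark}

\section{Optimal Control for MJLS with input delay and unobserved mode}

We first determine what the inputs can reveal about the mode. We then solve the noise-free problem, and finally compute the cost of probing under noise. In Sections 3.1 and 3.2, $\sigma=0$.

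\subsection{Preparations}

Let $\Omega$ be the finite set of paths $\om=(\theta(0),\dots,\theta(N+1))$ of positive probability. If the input $v=\col(v_0,\dots,v_M)$ is applied on the path $\om$, then $y_{[k]}$ equals
\begin{equation}
Y_k(\om,v)=h_k(\om)+H_k(\om)v.\label{Y}
\end{equation}
Here $h_k$ is the response to the initial data. Block $(i,j)$ of $H_k$ is $C_{\theta(i)}A_{\theta(i-1)}\cdots A_{\theta(j+d+1)}B_{\theta(j+d)}$ for $i>j+d$, and zero otherwise. Thus $Y_k$ involves only the $v_j$ with $j<k-d$.

Write $\om\sim_k\bom$ if $(h_k,H_k)$ takes the same value on $\om$ and $\bom$. The classes of $\sim_k$ are the atoms of a field $\cF_k$, and $\cF=(\cF_k)$ is a filtration that does not depend on the control. Let $\cU$ be the finite-dimensional space of $\cF$-adapted controls. We write $u_k(\om)$ for the value of $u(k)$ on $\om$, and $u(\om)$ for the stacked vector.

Fix a deterministic $g=\col(g_0,\dots,g_M)$ with the following property. For each matrix $\Delta=H_k(\om)-H_k(\bom)$, with block columns $\Delta_0,\dots,\Delta_M$, and each $j$,
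\begin{equation}
\sum_{i=j}^M\Delta_ig_i\ne0\quad\text{unless}\quad\Delta_j=\dots=\Delta_M=0.\label{g}
\end{equation}
This excludes only finitely many proper subspaces, so such a $g$ exists for every system.

\begin{lemma}[probing]\label{le1}
The outputs of every $u\in\cU$ are $\cF$-adapted, and every admissible control belongs to $\cU$. For every $u\in\cU$, the control $u+\varepsilon g$ is admissible for all but finitely many $\varepsilon\in\R$.
\end{lemma}
\emph{Proof}. See Appendix A.

\subsection{Solution to the optimal control}

We use a vector $\zeta(k)$ that is $\cF_k$-measurable for every $u\in\cU$. Of the two choices
\begin{equation}
\zeta(k)=\col(1,u(0),\dots,u(k-1)),\qquad \zeta(k)=\col(x(k),u(k-d),\dots,u(k-1)),\label{zeta}
\end{equation}
the first is always available, and the second is available when $y(k)$ contains $x(k)$. In either case, on each path $x(k)$ is linear in $\zeta(k)$ for $k\le M$, and $x(M+1),\dots,x(N+1)$ are linear in $\zeta(M+1)$. Substituting in (\ref{sys}) and (\ref{cost}) defines path-dependent matrices $\bA_k$, $\bB_k$ and $\bQ_k\ge0$ with
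\[
\zeta(k+1)=\bA_k\zeta(k)+\bB_ku(k),\qquad
J_N=\E\Big[\sum_{k=0}^{M+1}\zeta(k)'\bQ_k\zeta(k)+\sum_{k=0}^Mu(k)'R_{\theta(k+d)}u(k)\Big].
\]
Starting from $\Pi_{M+1}=\bQ_{M+1}$, define for $k=M,\dots,0$
\begin{equation}
\begin{aligned}
W_k&=\E[R_{\theta(k+d)}+\bB_k'\Pi_{k+1}\bB_k\mid\cF_k],\\
T_k&=\E[\bB_k'\Pi_{k+1}\bA_k\mid\cF_k],\\
\Pi_k&=\E[\bQ_k+\bA_k'\Pi_{k+1}\bA_k\mid\cF_k]-T_k'W_k^\dagger T_k,
\end{aligned}\label{ric}
\end{equation}
and put
\begin{equation}
J_N^*=\zeta(0)'\,\E[\Pi_0]\,\zeta(0).\label{Jstar}
\end{equation}
We write $W>0$ if $W_k(\om)>0$ for all $k\le M$ and $\om\in\Omega$. This holds, for instance, if all $R_i>0$.

\begin{proposition}\label{pr1}
The minimum of $J_N$ over $\cU$ is $J_N^*$. The minimizers form the nonempty affine set
\[
\cA^0=\{u\in\cU:\ W_ku(k)+T_k\zeta(k)=0,\ k=0,\dots,M\},
\]
which is a single point if and only if $W>0$.
\end{proposition}
\emph{Proof}. See Appendix B.

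\medskip
A member of $\cA^0$ may use information that its own outputs do not supply. We discard such controls in rounds. Put $\cH^0=\cF$ and
\begin{equation}
\begin{aligned}
\cH_k^{j+1}&=\text{the field generated by the maps }\om\mapsto Y_k(\om,u(\om)),\quad u\in\cA^j,\\
\cA^{j+1}&=\{u\in\cA^0:\ u\text{ is }\cH^{j+1}\text{-adapted}\},
\end{aligned}\label{iter}
\end{equation}
with $\cA^{j+1}=\emptyset$ if $\cA^j=\emptyset$. It is enough to let $u$ run over an affine basis of $\cA^j$, so each round is finite linear algebra. Lemma~\ref{le1} gives $\cH^1\subset\cH^0$, and by induction both sequences decrease. The $\cA^j$ are affine, so they are constant after at most $\dim\cA^0+1$ rounds. Call the limit $\cA$.

For $u^*\in\cA^0$, put $Y_k^*(\om)=Y_k(\om,u^*(\om))$. An ordered pair $(\om,\bom)$ is a \emph{conflict of $u^*$ at time $k$} if
\begin{equation}
u_j^*(\om)=u_j^*(\bom)\ \ (j<k),\qquad Y_k^*(\om)=Y_k^*(\bom),\qquad u_k^*(\om)\ne u_k^*(\bom).\label{conf}
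\end{equation}

\begin{theorem}\label{th1}
Let $\sigma=0$.

(i) The optimal cost is $V_0=J_N^*$. For $u^*\in\cA^0$ and all small $\varepsilon\ne0$, the control $u^*+\varepsilon g$ is admissible and has cost $J_N^*+O(\varepsilon^2)$.

(ii) Problem 1 has an optimal control if and only if $\cA\ne\emptyset$. It has a unique optimal control if and only if $\cA$ is a single point. All optimal controls lie in $\cA$, and every member of $\cA$ outside a finite union of proper affine subsets is admissible and optimal.

(iii) An optimal control $u^*$ is generated by the controller
\begin{equation}
u(k)=u_k^*(\hw_k),\label{ctrl0}
\end{equation}
where $\hw_k\in\Omega$ is any path on which the inputs applied so far produce the observed $y_{[k]}$.

(iv) Suppose $W>0$, and let $u^*\in\cU$ be given by $u^*(k)=-W_k^{-1}T_k\zeta(k)$. An optimal control exists if and only if $u^*$ has no conflict. It is then unique and equal to $u^*$.
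\end{theorem}
\emph{Proof}. See Appendix C.

\begin{remark}
If $y(k)=\col(x(k),\theta(k))$, then $\cF_k=\cH_k^j=\cG_k$ for all $j$, so $\cA=\cA^0$. Theorem~\ref{th1} then says that there is a unique optimal control if and only if $W>0$. This recovers the criterion, the controller and the cost of \cite[Theorem 1]{HLZ18} in stacked coordinates, with positivity required in the modes that can occur. For a general output, Section 4 shows that $W>0$ is neither necessary nor sufficient.
\end{remark}

When only the mode is hidden, (\ref{ric}) typically reduces to $L$ coupled equations. For the second choice in (\ref{zeta}), write $\bA_k=\bar A_{\theta(k)}$, $\bB_k=\bar B$ and $\bQ_k=\bar Q_{\theta(k)}$ for $k\le M$, and put $\bar R_j=\E[R_{\theta(k+d)}\mid\theta(k)=j]$.

\begin{corollary}\label{co1}
Let $\sigma=0$ and $y(k)=x(k)$, and let $B_1,\dots,B_L$ be distinct at each time. For all initial data outside a finite union of proper subspaces, $\cF_k=\cG_{k-1}$. The matrices in (\ref{ric}) then depend only on $i=\theta(k-1)$, and
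\begin{align*}
W_k(i)&=\sum_j\lambda_{ij}[\bar R_j+\bar B'\Pi_{k+1}(j)\bar B],\qquad
T_k(i)=\sum_j\lambda_{ij}\bar B'\Pi_{k+1}(j)\bar A_j,\\
\Pi_k(i)&=\sum_j\lambda_{ij}[\bar Q_j+\bar A_j'\Pi_{k+1}(j)\bar A_j]-T_k(i)'W_k(i)^\dagger T_k(i).
\end{align*}
Here $\Pi_{M+1}(j)=\E[\bQ_{M+1}\mid\theta(M)=j]$, and $\pi_j$ replaces $\lambda_{ij}$ at $k=0$.
\end{corollary}
\emph{Proof}. See Appendix C.

\begin{remark}
The equations in Corollary~\ref{co1} are those for a mode reported one step late \cite{MMB08}, applied to the stacked state. For a general output, $\cF_k$ may have exponentially many atoms, and computing $V_0$ is NP-hard. To see this, take integers $s_0,\dots,s_{M-1}$ and independent uniform modes in $\{0,1\}$. With one constant state, one accumulator and one memory state, time-varying coefficients give $y(k)=0$ for $k<M$ and
\[
y(M)=\theta(M)\sum_{j<M}(2\theta(j)-1)s_j,\qquad J_N=\E(\theta(M)-u(M))^2.
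\]
Then $V_0>0$ if and only if some signed sum of the $s_j$ vanishes. This is the NP-complete partition problem \cite{Kar72}.
\end{remark}

\subsection{The cost of probing under noise}

Without noise, an arbitrarily small probe is enough. We now ask how large it must be when $\sigma>0$. The objects $\cF$, $\cU$, $\cA$, $W$ and $J_N^*$ keep their noise-free meaning. With $w=w_{[N]}$ we have
\[
y_{[k]}=Y_k(\om,u)+\sigma\Gamma_k(\om)w
\]
for matrices $\Gamma_k$ that do not depend on the control.

\begin{assumption}\label{as1}
For $k\le M$, the matrix $\Sigma_k=\Gamma_k\Gamma_k'$ is positive definite and $\cF_k$-measurable.
\end{assumption}

This holds for every system with nonsingular, mode-independent sensor noise and $D_i=0$. It also holds for the systems and initial data of Corollary~\ref{co1}, with an exactly measured state and process noise satisfying $D_iD_i'>0$. In that case one adds independent noise to $y(0)$, which loses nothing because $x(0)$ is known.

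For $\xi\in\R^{q(k+1)}$ put $|\xi|_\om^2=\xi'\Sigma_k(\om)^{-1}\xi$. For $a\in\cU$, let $\|a\|^2$ be the noise-free cost of $a$ from zero initial data.

Fix $u^*\in\cA^0$, and let $(\om,\bom)$ be a conflict at time $k$. Since $u^*_k$ differs on the two paths, $\om\not\sim_k\bom$. The two maps (\ref{Y}) agree at $v=u^*(\om)$, so
\[
\Delta=H_k(\om)-H_k(\bom)\ne0.
\]
Let $t<k-d$ be the index of the last nonzero block column of $\Delta$. Thus $u(t)$ is the last input that can separate the two paths in time. We call $\tau=(\om,\bom,\nu)$ a \emph{critical triple} if $\nu\in\Omega$ satisfies
\begin{equation}
Y_t^*(\nu)=Y_t^*(\om),\qquad u_j^*(\nu)=u_j^*(\om)\quad(j\le t).\label{wit}
\end{equation}
The choice $\nu=\om$ is always allowed. For $a\in\cU$ define
\begin{equation}
\phi_\tau(a)=\min\Big\{\max(|\xi|_\om,|\bar\xi|_{\bom}):\ \bar\xi-\xi=\Delta a(\nu),\ \ \xi_{[t]}=(H_t(\nu)-H_t(\om))a(\nu)\Big\},\label{phi}
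\end{equation}
where $\xi,\bar\xi\in\R^{q(k+1)}$. Under the probe $a$, this is the least noise that makes $\om$ and $\bom$ both look like $\nu$ up to time $t$, and like each other up to time $k$. The constraints are always feasible and are linear in $(\xi,\bar\xi,a)$, so $\phi_\tau$ is a seminorm. Put
\begin{equation}
\kappa=\inf\{\|a\|^2:\ a\in\cU,\ \phi_\tau(a)\ge1\text{ for every critical triple }\tau\}.\label{kappa}
\end{equation}
By (\ref{g}), $\phi_\tau(g)>0$ for every $\tau$, so a multiple of $g$ is feasible and $\kappa<\infty$.

\begin{theorem}\label{th2}
Under Assumption~\ref{as1}, the following hold as $\sigma\to0$ with all other data fixed.

(i) $0\le V_\sigma-J_N^*=O(\sigma^2\log(1/\sigma))$.

(ii) If $\cA\ne\emptyset$, then $V_\sigma-J_N^*=O(\sigma^2)$. If $\cA=\emptyset$, then $(V_\sigma-J_N^*)/\sigma^2\to\infty$.

(iii) If $W>0$, then $\kappa>0$ exactly when $\cA=\emptyset$, and
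\begin{equation}
V_\sigma=J_N^*+4\kappa\,\sigma^2\log\frac1\sigma+O\Big(\sigma^2\sqrt{\log\tfrac1\sigma\,\log\log\tfrac1\sigma}\Big).\label{main}
\end{equation}
For $\kappa>0$, the controller (\ref{ctrl}), with $a$ a minimizer in (\ref{kappa}), achieves (\ref{main}).
\end{theorem}
\emph{Proof}. See Appendix D.

\section{Numerical Examples}

In both examples the mode is constant in time and uniformly distributed, the initial inputs are zero, $Q=0$, and there is only sensor noise. Assumption~\ref{as1} therefore holds.

\medskip
\textbf{Example 1} (unknown sign of the input gain). Let $\theta=\pm1$, $x(0)=\col(1,1)$, $R=1$, $P=\mathrm{diag}(1,0)$, $M\ge d+1$ and
\[
x_1(k+1)=x_2(k)+\theta u(k-d),\qquad x_2(k+1)=x_2(k),\qquad y(k)=x_1(k)+\sigma w(k).
\]
Then $J_N=\E[\sum_{k\le M}u(k)^2+(1+\theta u(M))^2]$. The field $\cF_k$ is trivial for $k\le d$ and determines $\theta$ afterwards. We find $W_k=1$ and $u^*(k)=0$ for $k<M$, while $W_M=2$, $u^*(M)=-\theta/2$ and $J_N^*=1/2$. The two paths are in conflict at time $M$, with $t=M-d-1$. So the noise-free problem has no optimal control, although $W>0$.

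Here $\|a\|^2=\E[\sum_{k<M}a_k^2+2a_M^2]$. If $t\le d$, then $H_t=0$, the $a_j$ with $j\le t$ are deterministic, and $\phi_\tau(a)^2=\sum_{j\le t}a_j^2$. Hence $\kappa=1$. If $t>d$, taking $\nu=\om$ and $\xi=0$ shows that a feasible $a$ has $4\sum_{j\le t}a_j(\om)^2\ge1$ on both paths. The probe $a=\col(1/2,0,\dots,0)$ is feasible, because it forces entry $d+1$ of $\xi$ or of $\bar\xi$ to be $\pm1$. Hence $\kappa=1/4$. Therefore
\[
\lim_{\sigma\to0}\frac{V_\sigma-1/2}{\sigma^2\log(1/\sigma)}=
\begin{cases}4,&2d+1\le N\le3d+1,\\ 1,&N\ge3d+2.\end{cases}
\]
Probing is four times as expensive when the delay leaves no time to see the result of one probe and then send another.

\medskip
\textbf{Example 2} (singular weights). Let $\theta=(\theta_1,\theta_2)\in\{\pm1\}^2$, $n=5$, $m=2$, $M=d+1$, $A=I$ and $x(0)=\col(0,0,0,0,1)$. The input $u(0)$ is added to $(x_1,x_2)$ and $u(M)$ is added to $(x_3,x_4)$, both with weight $R=0$. All other inputs have $B=0$ and $R=I$. The output is $y=\col(\theta_1x_1,\theta_2x_2)+\sigma w$, and the terminal cost is
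\[
x_1^2+(x_3-\theta_1x_2)^2+(x_4-\chi\theta_2x_5)^2,\qquad\chi\in\{0,1\}.
\]
Then $J_N^*=0$. The set $\cA^0$ is the line $u(0)=\col(0,\beta)$, $u(M)=\col(\theta_1\beta,\chi\theta_2)$, $\beta\in\R$, with the other inputs zero. Its outputs reveal only $\theta_2$, so $\cA^1$ is the point $\beta=0$, whose outputs reveal nothing.

For $\chi=0$ we get $\cA=\cA^1$. The noise-free problem has a unique optimal control, although $W>0$ fails.

For $\chi=1$ we get $\cA^2=\emptyset$. Let $\rho=2\sqrt{\log(1/\sigma)}$ and apply
\[
u(0)=\col(2\sigma\sqrt{\log\rho},\ \sigma\rho),\qquad u(M)=\col(\sigma\rho\,\mathrm{sgn}\,y_1(M),\ \mathrm{sgn}\,y_2(M)).
\]
The two signs are wrong with probabilities at most $\rho^{-2}$ and $\sigma^2$. Hence $V_\sigma\le4\sigma^2\log\rho+8\sigma^2=O(\sigma^2\log\log(1/\sigma))$. Without $W>0$, non-attainment need not cost as much as $\sigma^2\log(1/\sigma)$.

\section{Conclusion}

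For the noise-free MJLS with input delay and known initial data, we have obtained the optimal cost, the exact conditions for existence and uniqueness, and the optimal controller, without observation of the state or the mode. Under small Gaussian noise satisfying Assumption~\ref{as1}, the same existence condition decides whether the loss is $O(\sigma^2)$. For $W>0$ we have also found the exact coefficient of $\sigma^2\log(1/\sigma)$. We have not determined the exact order of the loss when $\cA=\emptyset$ and some $W_k$ is singular. Unknown initial states and the infinite horizon are not treated.

\appendix
\section{Proof of Lemma 1}

\emph{Proof}. By (\ref{Y}), if $u(0),\dots,u(k-1)$ are $\cF_k$-measurable, then so is $y_{[k]}$. This gives the first assertion, and the second follows by induction on $k$.

Let $u\in\cU$ and $u^\varepsilon=u+\varepsilon g$. For $\om\not\sim_j\bom$, consider the affine function
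\[
\varepsilon\mapsto Y_j(\om,u^\varepsilon(\om))-Y_j(\bom,u^\varepsilon(\om)).
\]
If $H_j(\om)\ne H_j(\bom)$, its slope is nonzero by (\ref{g}). Otherwise it is the nonzero constant $h_j(\om)-h_j(\bom)$. So it has at most one root. Exclude these finitely many roots.

Suppose that $u^\varepsilon$ gives the same $y_{[k]}$ on $\om$ and $\bom$, while $\om\not\sim_k\bom$. Let $j\le k$ be the first time with $\om\not\sim_j\bom$. The inputs before time $j$ agree on the two paths, so $\varepsilon$ is a root of the function above, a contradiction. Thus $y_{[k]}$ determines the atom of $\cF_k$, and hence $u^\varepsilon(k)$. \hfill$\Box$

\section{Proof of Proposition 1}

\emph{Proof}. If $\Pi_{k+1}\ge0$, the matrix
\[
\begin{bmatrix}\E[\bQ_k+\bA_k'\Pi_{k+1}\bA_k\mid\cF_k]&T_k'\\ T_k&W_k\end{bmatrix}
\]
is positive semi-definite. Hence $W_k\ge0$, $W_kW_k^\dagger T_k=T_k$ and $\Pi_k\ge0$, and by induction this holds for all $k$. For $u\in\cU$, put $\delta_k=u(k)+W_k^\dagger T_k\zeta(k)$. As $\zeta(k)$ and $u(k)$ are $\cF_k$-measurable, conditioning on $\cF_k$ gives
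\[
\E[\zeta(k)'\bQ_k\zeta(k)+u(k)'R_{\theta(k+d)}u(k)+\zeta(k+1)'\Pi_{k+1}\zeta(k+1)]
=\E[\zeta(k)'\Pi_k\zeta(k)+\delta_k'W_k\delta_k].
\]
Summing over $k$ yields $J_N=J_N^*+\sum_k\E[\delta_k'W_k\delta_k]$. The feedback $\delta_k=0$ defines a member of $\cU$. So the minimum is $J_N^*$, and the minimizers are the solutions of $W_k\delta_k=0$, which form $\cA^0$.

If $W>0$, these equations determine $u$ recursively. If $W_k$ is singular on an atom of $\cF_k$, take $\delta_k$ to be a nonzero kernel vector on that atom and zero elsewhere, with all other $\delta_j=0$. This gives a second minimizer. \hfill$\Box$

\section{Proofs of Theorem 1 and Corollary 1}

\emph{Proof of Theorem 1}. (i) Admissible controls lie in $\cU$, so $V_0\ge J_N^*$. Since $u^*$ minimizes the quadratic function $J_N$ on $\cU$, we have $J_N(u^*+\varepsilon g)=J_N^*+\varepsilon^2\|g\|^2$. Lemma~\ref{le1} now gives (i). In particular, the optimal controls are the admissible members of $\cA^0$.

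(ii) Let $u$ be optimal, and suppose $u\in\cA^j$. Its outputs are $\cH^{j+1}$-adapted by (\ref{iter}). Since $u$ is a causal function of them, $u\in\cA^{j+1}$. By induction $u\in\cA$.

Conversely, let $\cA=\cA^j=\cA^{j+1}$ be nonempty and put $\cH=\cH^{j+1}$. All members of $\cA$ are $\cH$-adapted. If $\om$ and $\bom$ lie in different atoms of $\cH_k$, the affine map
\[
u\mapsto Y_k(\om,u(\om))-Y_k(\bom,u(\bom))
\]
does not vanish identically on $\cA$. Its zeros form a proper, possibly empty, affine subset of $\cA$. For $u$ outside these finitely many subsets, $y_{[k]}$ determines the atom of $\cH_k$ for every $k$. Such a $u$ is admissible, and hence optimal. These controls are dense in $\cA$, which proves both criteria.

(iii) Let $\om$ be the true path, and suppose that the inputs applied before time $k$ are those of $u^*(\om)$. Then $Y_k(\hw_k,u^*(\om))=Y_k^*(\om)$. If $u^*(\hw_k)$ and $u^*(\om)$ agree before a time $j\le k$, it follows that $Y_j^*(\hw_k)=Y_j^*(\om)$. Since $u^*$ is admissible, they then agree at time $j$ as well. Thus $u_k^*(\hw_k)=u_k^*(\om)$, and (iii) follows by induction on $k$.

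(iv) Here $\cA^0=\{u^*\}$, so it suffices to show that $u^*$ is admissible if and only if it has no conflict. A conflict clearly rules out admissibility. If $u^*$ is not admissible, there are $\om,\bom,k$ with $Y_k^*(\om)=Y_k^*(\bom)$ and $u_k^*(\om)\ne u_k^*(\bom)$. This pair is a conflict at the first time at which its controls differ. \hfill$\Box$

\medskip
\emph{Proof of Corollary 1}. Clearly $\cF_k\subset\cG_{k-1}$. Let two paths first differ at a time $j<k$, where their modes are $i\ne l$. Under a common input, their states at time $j+1$ differ by
\[
(A_i-A_l)x(j)+(B_i-B_l)u(j-d),
\]
and $x(j)$ does not involve $u(j-d)$. For $j\ge d$ this is a nonzero affine function of the input. For $j<d$ it is a nonzero linear function of the initial data, and we exclude its kernel. Hence $\cF_k=\cG_{k-1}$. The equations follow from (\ref{ric}) and the Markov property by backward induction. \hfill$\Box$

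\section{Proof of Theorem 2}

Throughout, $\sigma$ is small, and $c$ denotes positive constants that do not depend on $\sigma$ and may change from line to line. Put
\[
\rho=2\sqrt{\log(1/\sigma)},\qquad K=3\sqrt{\log\rho},\qquad\text{so that}\quad \exp(-\rho^2/2)=\sigma^2.
\]

\subsection{Reduction of the cost}

Let $G_k$ be the lower triangular Cholesky factor of $\Sigma_k$. It is $\cF_k$-measurable and is the leading block of $G_M$. The vector $e=G_M^{-1}\Gamma_Mw$ is standard Gaussian given $\om$, so it is independent of $\om$. Moreover
\[
y_{[k]}=Y_k(\om,u)+\sigma G_k(\om)e_{[k]}.
\]
By induction on $k$, a controller $\mu$ produces a control $u(\om,e)$ such that $u_k$ depends on $e$ only through $e_{[k]}$, and $u(\cdot,e)\in\cU$ for every fixed $e$.

Since the weights are positive semi-definite, $J_N=\E|s(\om)+S(\om)u+\sigma Z(\om)w|^2$ for suitable $s,S,Z$, and $\|a\|^2=\E|Sa|^2$. Fix $u^*\in\cA^0$. Its optimality gives $\E[(s+Su^*)'Sa]=0$ for all $a\in\cU$. Consequently
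\begin{equation}
\cA^0=\{u\in\cU:\ Su=Su^*\text{ on }\Omega\}.\label{A0}
\end{equation}
Apply the orthogonality to $a=u(\cdot,e)-u^*$ and integrate over $e$. Since also $\E[(s+Su^*)'Zw]=0$, every controller of finite cost satisfies
\[
J_N-J_N^*=\E|S(u-u^*)+\sigma Zw|^2\ge0.
\]
Define $\mathcal E(\mu)\ge0$ by $\mathcal E(\mu)^2=\sigma^{-2}\E|S(u-u^*)|^2$. The triangle inequality gives
\begin{equation}
\Big|\sigma^{-1}\sqrt{J_N-J_N^*}-\mathcal E(\mu)\Big|\le c,\label{red}
\end{equation}
with $c$ independent of $\mu$. It remains to estimate $\inf_\mu\mathcal E(\mu)$.

If $W>0$, then (\ref{A0}) and Proposition~\ref{pr1} show that $\|\cdot\|$ is a norm on $\cU$. The infimum (\ref{kappa}) is then attained, and it is positive exactly when $u^*$ has a conflict. By Theorem~\ref{th1}, this means $\cA=\emptyset$.

Given $\mu$ and any record $y_{[k]}$, let $v$ denote the inputs that $\mu$ produces from the record. Define the residual of each path by
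\[
r_k(\om)=\sigma^{-1}\big(y_{[k]}-Y_k(\om,v)\big).
\]
Since $G_k$ is triangular, $|r_k(\om)|_\om$ is nondecreasing in $k$. For the true path it equals $|e_{[k]}|$. Block $j$ of $\sigma r_k(\om)$ is $y(j)$ minus a Borel function of the earlier outputs. So $y_{[k]}\mapsto\sigma r_k(\om)$ is a bijection that preserves Lebesgue measure, and the density of $y_{[k]}$ on the path $\om$ is
\begin{equation}
f_\om=(2\pi\sigma^2)^{-q(k+1)/2}\,(\det\Sigma_k(\om))^{-1/2}\exp\big(-\tfrac12|r_k(\om)|_\om^2\big).\label{dens}
\end{equation}

For a conflict $(\om,\bom)$ at time $k$, (\ref{conf}) gives
\begin{equation}
r_k(\bom)-r_k(\om)=\sigma^{-1}\Delta\,(v-u^*(\om)).\label{id0}
\end{equation}
Suppose also that $(\om,\bom,\nu)$ is a critical triple, and that $v_j=u_j^*(\nu)+\sigma b_j(\nu)$ for all $j\le t$, where $b\in\cU$. Then, by (\ref{wit}) and whatever the later inputs are,
\begin{equation}
r_k(\bom)-r_k(\om)=\Delta b(\nu),\qquad r_t(\om)-r_t(\nu)=(H_t(\nu)-H_t(\om))b(\nu).\label{id}
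\end{equation}

\subsection{Upper bounds}

Take any $a$ that is feasible in (\ref{kappa}). For constants $c_1,c_2,c_3$ chosen below, put
\[
b=(\rho+c_2K)a+c_1Kg\in\cU.
\]
Let $\hw_k$ minimize $|r_k(\om)|_\om$ over $\Omega$, with ties broken by a fixed order. Define the controller
\begin{equation}
u(k)=u_k^*(\hw_k)+
\begin{cases}\sigma b_k(\hw_k),&\text{if }|r_k(\hw_k)|_{\hw_k}\le K,\\ c_3\sigma\rho\,g_k,&\text{otherwise.}\end{cases}\label{ctrl}
\end{equation}
We call the second case an alarm. Residual norms are nondecreasing, so an alarm persists once it starts. Since $K=o(\rho)$, for small $\sigma$ we have $|b(\om)|\le c\rho$ with $c$ independent of $c_1,c_2,c_3$.

\medskip
\emph{Claim 1. For any record and any $\nu$ with $|r_k(\nu)|_\nu\le K$, the applied inputs satisfy $v_j=u_j^*(\nu)+\sigma b_j(\nu)$ for all $j\le k$.}

Suppose this holds before a time $j\le k$. The residual norms of $\nu$ and $\hw_j$ at time $j$ are at most $K$. So there is no alarm, and
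\[
|Y_j(\nu,v)-Y_j(\hw_j,v)|\le c\sigma K,
\]
where $c$ depends only on the $\Sigma_j$. Put $\tilde\Delta=H_j(\nu)-H_j(\hw_j)$ and $\delta=Y_j(\nu,u^*(\nu))-Y_j(\hw_j,u^*(\nu))$. The vector on the left is
\[
\delta+\sigma(\rho+c_2K)\tilde\Delta a(\nu)+\sigma c_1K\tilde\Delta g.
\]
The vectors $\delta$, $\tilde\Delta a(\nu)$ and $\tilde\Delta g$ range over finite sets that do not depend on $\sigma$. As $\sigma\rho\to0$, the bound forces $\delta=0$. As $K/\rho\to0$, it then forces $\tilde\Delta a(\nu)=0$. We fix $c_1$ so large that it then forces $\tilde\Delta g=0$. By (\ref{g}), $\tilde\Delta=0$, and with $\delta=0$ this gives $\hw_j\sim_j\nu$. Since $u^*$ and $b$ are $\cF$-adapted, the claim holds at time $j$.

\medskip
Now let $\om$ be the true path and suppose $|e|\le\rho+1$. Call $\bom$ \emph{plausible at $k$} if $|r_k(\bom)|_{\bom}\le\rho+1$. Both $\om$ and $\hw_k$ are plausible at $k$. A path that is plausible at $k$ is plausible at all earlier times.

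\medskip
\emph{Claim 2. If $\bom$ is plausible at $k$, then $Y_k^*(\bom)=Y_k^*(\om)$ and $u_j^*(\bom)=u_j^*(\om)$ for all $j\le k$.}

Assume the claim at all times before $k$. For $j<k$ we then have $u_j^*(\bom)=u_j^*(\om)=u_j^*(\hw_j)$, and so $v_j=u_j^*(\om)+O(\sigma\rho)$. Plausibility gives
\begin{equation}
|r_k(\bom)-r_k(\om)|\le c\rho,\label{pl}
\end{equation}
where $c$ depends only on $\Sigma_k$. Hence $Y_k^*(\om)-Y_k^*(\bom)=O(\sigma\rho)$. This vector lies in a fixed finite set, so it is zero. If $u_k^*(\bom)\ne u_k^*(\om)$, then $(\om,\bom)$ is a conflict at time $k$. Let $\Delta$ and $t$ belong to this conflict. There are two cases.

Suppose that the alarm starts at a time $j_0\le t$. Then (\ref{id0}) gives
\[
|r_k(\bom)-r_k(\om)|\ge c_3\rho\Big|\sum_{j=j_0}^t\Delta_jg_j\Big|-c\rho,
\]
with $c$ independent of $c_3$. The sum is nonzero by (\ref{g}). We fix $c_3$ so large that this contradicts (\ref{pl}).

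Suppose that there is no alarm up to time $t$, and let $\nu=\hw_t$. Then $|r_t(\nu)|_\nu\le K$. By the claim at time $t<k$, the triple $\tau=(\om,\bom,\nu)$ is critical, and by Claim 1 the identities (\ref{id}) hold. So
\[
\xi=r_k(\om)-\col(r_t(\nu),0),\qquad\bar\xi=r_k(\bom)-\col(r_t(\nu),0)
\]
satisfy the constraints defining $\phi_\tau(b)$. This gives $\phi_\tau(b)\le\rho+1+cK$, with $c$ independent of $c_2$. But $\phi_\tau$ is a seminorm and $\phi_\tau(a)\ge1$, so $\phi_\tau(b)\ge\rho+c_2K-c_1K\phi_\tau(g)$. We fix $c_2$ so large that this is a contradiction. Claim 2 is proved.

\medskip
If $|e|\le K$, Claim 1 gives $u=u^*+\sigma b$. If $|e|\le\rho+1$, Claim 2 gives $|u-u^*|\le c\sigma\rho$. In all cases $|u-u^*|\le c$. The Gaussian tails satisfy
\[
\Pb(|e|>K)\le c\exp(-K^2/4)\le c\rho^{-2},\qquad
\Pb(|e|>\rho+1)\le c\rho^{q(M+1)}\exp(-(\rho+1)^2/2)\le c\sigma^2.
\]
Therefore $\mathcal E(\mu)^2\le\|b\|^2+c$, and
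\begin{equation}
\mathcal E(\mu)\le\|a\|\rho+cK.\label{up}
\end{equation}
With (\ref{red}), this proves (i).

If $\cA\ne\emptyset$, choose for $u^*$ an optimal control of the noise-free problem. It has no conflict. Use the controller $u(k)=u_k^*(\hw_k)$, without probing. The first paragraph of the proof of Claim 2 shows that $u=u^*$ whenever $|e|\le\rho+1$. Hence $\mathcal E(\mu)\le c$. This proves the first half of (ii), and also (\ref{main}) when $\kappa=0$.

\subsection{Lower bound for $W>0$}

Let $W>0$ and $\kappa>0$. We show that every controller satisfies
\begin{equation}
\mathcal E(\mu)\ge\sqrt\kappa\,\rho-c.\label{low}
\end{equation}
All constants in this part are independent of $\mu$. We may assume $\mathcal E(\mu)\le\sqrt\kappa\,\rho$. Put $b^e=\sigma^{-1}(u(\cdot,e)-u^*)\in\cU$, so that $\mathcal E(\mu)^2=\E\|b^e\|^2$. All norms on $\cU$ are equivalent, so
\[
\E|u(\om,e)-u^*(\om)|^2\le c\sigma^2\rho^2\quad\text{for every }\om\in\Omega.
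\]

Fix a critical triple $\tau=(\om,\bom,\nu)$, with its times $t<k$. For any record, $\mu_k(y_{[k]})$ is at distance at least $\frac12|u_k^*(\om)-u_k^*(\bom)|>0$ from one of $u_k^*(\om)$ and $u_k^*(\bom)$. Hence
\begin{equation}
\int\min(f_\om,f_{\bom})\,dy_{[k]}\le c\sigma^2\rho^2.\label{overlap}
\end{equation}
The number $\phi_\tau(b^e)$ depends only on the $b_j^e(\nu)$ with $j\le t$, and thus only on $e_{[t]}$. For a constant $c_4$ chosen below, let
\[
\mathcal B_\tau=\{e_{[t]}:\ \phi_\tau(b^e)+c_4(1+|e_{[t]}|)\le\rho-1\}.
\]
On the path $\nu$, the relation $r_t(\nu)=G_t(\nu)e_{[t]}$ is a bijection between $e_{[t]}$ and $y_{[t]}$. Let $\mathcal Y_\tau$ be the set of records corresponding to $\mathcal B_\tau$. By (\ref{dens}),
\begin{equation}
\Pb(\mathcal B_\tau)\le c\,\sigma^{-q(t+1)}\,\mathrm{vol}(\mathcal Y_\tau).\label{vol}
\end{equation}

Fix $y_{[t]}\in\mathcal Y_\tau$ with its $e_{[t]}$, and let $(\xi,\bar\xi)$ attain $\phi_\tau(b^e)$. The identities (\ref{id}) hold with $b=b^e$ for every continuation $y(t+1),\dots,y(k)$. Comparing them with (\ref{phi}), we get
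\[
r_k(\om)-\xi=r_k(\bom)-\bar\xi=\col(r_t(\nu),z)
\]
for some $z\in\R^{q(k-t)}$. The map from the continuation to $\sigma z$ is again a triangular bijection that preserves Lebesgue measure. So the continuations with $|z|\le1$ have volume at least $c^{-1}\sigma^{q(k-t)}$. For them,
\[
\max\big(|r_k(\om)|_\om,\ |r_k(\bom)|_{\bom}\big)\le\phi_\tau(b^e)+c_4(1+|e_{[t]}|)\le\rho-1,
\]
provided $c_4$ is large in terms of the covariance matrices. Integrate first over these continuations and then over $\mathcal Y_\tau$. By (\ref{dens}) and (\ref{vol}),
\[
\int\min(f_\om,f_{\bom})\,dy_{[k]}\ge c^{-1}\exp(-(\rho-1)^2/2)\,\Pb(\mathcal B_\tau)\ge c^{-1}\sigma^2\exp(\rho)\,\Pb(\mathcal B_\tau).
\]
With (\ref{overlap}), this gives $\Pb(\mathcal B_\tau)\le c\rho^2\exp(-\rho)$.

Outside the finitely many events $\mathcal B_\tau$, we have $\min_\tau\phi_\tau(b^e)\ge\rho-1-c_4(1+|e|)$. By homogeneity, (\ref{kappa}) gives $\|b^e\|\ge\sqrt\kappa\,\min_\tau\phi_\tau(b^e)$. Hence
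\[
\mathcal E(\mu)\ge\E\|b^e\|\ge\sqrt\kappa\,\Big[(\rho-1)\big(1-c\rho^2\exp(-\rho)\big)-c_4\,\E(1+|e|)\Big]\ge\sqrt\kappa\,\rho-c,
\]
which is (\ref{low}). Now take $a$ to be a minimizer of (\ref{kappa}) in (\ref{up}). By (\ref{red}) and (\ref{low}),
\[
\sigma^{-1}\sqrt{V_\sigma-J_N^*}=\sqrt\kappa\,\rho+O(K),
\]
and the cost of (\ref{ctrl}) satisfies the same estimate. Squaring proves (iii).

\subsection{Lower bound for general weights}

It remains to prove the second half of (ii). Suppose that $(V_\sigma-J_N^*)/\sigma^2$ is bounded along a sequence $\sigma\to0$. By (\ref{red}), there are controllers $\mu=\mu^\sigma$ with $\mathcal E(\mu)\le c$ along this sequence. We show that every $\cA^j$ is nonempty. Below, $O_P(1)$ denotes random quantities that are tight along the sequence, and $O_P(\sigma)$ means $\sigma O_P(1)$.

A \emph{simulation up to time $k$} assigns, for each $\sigma$, jointly distributed random records $\eta(\om)\in\R^{q(k+1)}$ to the paths $\om\in\Omega$, such that for every $\om$:
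\begin{itemize}
\item[(S1)] $\eta(\om)$ has a density bounded by $c\sigma^{-q(k+1)}$;
\item[(S2)] the residual $r_k(\om)$ of the record $\eta(\om)$ is $O_P(1)$.
\end{itemize}
The simulation is $\cH$-adapted if, for each $i\le k$, $\eta_{[i]}(\cdot)$ is constant on the atoms of $\cH_i$. For $k=-1$ we allow the empty simulation. Consider the statement
\begin{itemize}
\item[($E_j$)] every $\cH^j$-adapted simulation up to a time $k<M$ extends to an $\cH^j$-adapted simulation up to time $k+1$.
\end{itemize}

\emph{Step 1: ($E_0$) holds.} Append to $\eta(\om)$ the last block of $Y_{k+1}(\om,v)$ plus $\sigma z$. Here $v$ denotes the inputs that $\mu$ produces from $\eta(\om)$, and $z$ is a new independent standard Gaussian vector, common to all paths. The extension is $\cF$-adapted and satisfies (S1). The new block of the residual is $z$, which gives (S2).

\emph{Step 2: ($E_j$) implies $\cA^j\ne\emptyset$.} By ($E_j$) there is an $\cH^j$-adapted simulation up to time $M$. Take any such simulation, and let $\tilde u(\om)$ be the inputs that $\mu$ produces from $\eta(\om)$. Each realization of $\tilde u$ lies in the space $\cU^j\subset\cU$ of $\cH^j$-adapted controls. On the set of records with $|r_M(\om)|_\om\le\Lambda$, (S1) and (\ref{dens}) bound the density of $\eta(\om)$ by $c\exp(\Lambda^2/2)f_\om$. Since $\mathcal E(\mu)\le c$, Chebyshev's inequality gives
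\[
\Pb\big(|S(\om)(\tilde u(\om)-u^*(\om))|>\bar\Lambda\sigma\big)\le\Pb\big(|r_M(\om)|_\om>\Lambda\big)+c\exp(\Lambda^2/2)\,\bar\Lambda^{-2}.
\]
Taking first $\Lambda$ and then $\bar\Lambda$ large shows that $S\tilde u-Su^*=O_P(\sigma)$.

The image of $\cU^j$ under $u\mapsto Su$ is a finite-dimensional space, hence closed, so it contains $Su^*$. By (\ref{A0}), $\cA^j=\{u\in\cU^j:Su=Su^*\}$ is nonempty. A linear map on a finite-dimensional space is bounded below on a complement of its kernel. We therefore also obtain
\begin{equation}
\mathrm{dist}(\tilde u,\cA^j)=O_P(\sigma).\label{dist}
\end{equation}

\emph{Step 3: ($E_j$) implies ($E_{j+1}$).} Let $\eta$ be an $\cH^{j+1}$-adapted simulation up to time $k<M$. It is also $\cH^j$-adapted, so it extends to an $\cH^j$-adapted simulation $\tilde\eta$ up to time $M$. Let $\om$ and $\nu$ lie in the same atom of $\cH_{k+1}^{j+1}$. By (\ref{iter}),
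\[
Y_{k+1}(\om,u(\om))=Y_{k+1}(\nu,u(\nu))\quad\text{for all }u\in\cA^j.
\]
Together with (\ref{dist}) and (S2), this gives
\begin{equation}
\tilde\eta_{[k+1]}(\om)-\tilde\eta_{[k+1]}(\nu)=O_P(\sigma).\label{merge}
\end{equation}
Choose one representative $\nu$ in each atom of $\cH_{k+1}^{j+1}$, and assign the record $\tilde\eta_{[k+1]}(\nu)$ to every $\om$ in that atom. This extends $\eta$, because $\eta(\om)=\eta(\nu)$. The extension is $\cH^{j+1}$-adapted and inherits (S1). The inputs that enter $Y_{k+1}$ are determined by $\eta(\om)$. So by (\ref{merge}), the residual $r_{k+1}(\om)$ differs from its value for $\tilde\eta$ by $O_P(1)$, and (S2) holds.

By induction every $\cA^j$ is nonempty, so $\cA\ne\emptyset$. This completes the proof of (ii) and of Theorem~\ref{th2}. \hfill$\Box$

\end{document}
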